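# The cost of equally spaced trading in behavioral mean-variance portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely the behavioral mean-variance frontier of Bi, Jin, and Meng (2018) can be approached with $n$ equally spaced trading dates in a one-stock Black–Scholes market. The distortions are smooth, regular at zero, and overweight small probabilities like $\exp(-\kappa\log^a(1/p))$. The Tversky–Kahneman function has $a=1$ and Prelec's has $a<1$. Suppose that every efficient terminal wealth jumps at the target. For $1/2\le a\le1$, the least attainable behavioral variance then exceeds its continuous-time value by the fraction $(\Gamma+o(1))(\log n)^{1+1/a}/n$. The constant $\Gamma>0$ is given by weighted Hardy inequalities on the interval that the jump skips. For $a<1/2$, with or without a jump, no nontrivial discrete strategy has finite behavioral variance. The jump hypothesis is verified for families near the identity, which realize every logarithmic exponent from 2 to 3.

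## 1. Introduction

The mean-variance problem of Markowitz (1952) was solved in discrete time by Li and Ng (2000) and in continuous time by Zhou and Li (2000). By their formulas, a Black–Scholes investor who trades at $n$ equally spaced dates bears an extra variance of only $O(1/n)$.

Bi, Jin, and Meng (2018) introduced a behavioral version in which gains and losses carry distorted probabilities. They analyzed it by the quantile method of Jin and Zhou (2008) and He and Zhou (2011); see also Xu (2016). One of their findings is that the efficient terminal wealth can jump across the target, so that it contains a digital option.

Digital options are hard to hedge. On an equally spaced grid the mean squared error of delta hedging has order $n^{-1/2}$ (Gobet & Temam, 2001), although other grids do better (see Geiss & Gobet, 2010). An optimizing investor, however, need not replicate a prescribed claim. Carassus and Rásonyi (2015) study the existence of optimal behavioral strategies in discrete time. Reichlin (2016) and Bayraktar, Dolinsky, and Guo (2020) study when optimal values converge along a sequence of markets. Dai, Kou, Qian, and Wan (2022) treat non-concave utility under portfolio bounds. We know of no published convergence rate for a distorted criterion.

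How much of the behavioral frontier survives discrete trading? Let $V$ and $V_n$ be the least behavioral variances with continuous trading and with $n$ dates. Two effects must be balanced. To produce the jump, wealth has to be driven out of an interval around the target, which calls for large positions near maturity. Large positions create rare extreme outcomes, which the distortion magnifies. The investor therefore has to settle early whether the outcome will be a gain or a loss, and this has a price.

Our contribution has three parts, all under the tail and regularity conditions of Assumption 2.1. First, if $1/2\le a\le1$ and every efficient wealth jumps, we prove a lower bound valid for all strategies. Second, under the same hypotheses we construct a strategy that attains it, so that
$$\frac{V_n}{V}-1\sim\Gamma\,\frac{(\log n)^{1+1/a}}{n}.$$
No restriction is placed on the monotone pieces of the functions $M_\pm$ of Bi et al. (2018). Third, for $a<1/2$ we have $V<\infty=V_n$ for every $n$. This last fact is elementary and is akin to the St. Petersburg examples of Rieger and Wang (2006). It shows that the range of $a$ cannot be extended downward.

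Section 2 formulates the problem and states the theorem. Sections 3 and 4 prove the two bounds. Section 5 gives examples, and Section 6 concludes.

## 2. Problem formulation

### 2.1. The financial market

Take the bond as numeraire and the horizon as the unit of time. The stock price is $\exp(\sigma B_t-\sigma^2t/2)$, where $B_t=W_t+\theta t$ and $\sigma,\theta>0$. Here $W$ is a $P$-Brownian motion generating the filtration, and $B$ is a Brownian motion under the pricing measure $Q$. Plain $E$ refers to $P$, and $\Phi,\phi$ are the standard normal distribution function and density.

The variable $Z_t=\Phi(W_t/\sqrt t)$ is uniform under $P$. The pricing kernel is $\rho_t=q_t(Z_t)$, where
$$q_t(z)=\exp\big(-\theta\sqrt t\,\Phi^{-1}(z)-\theta^2t/2\big).$$
We omit the index when $t=1$. Since $q_t$ decreases, every $\mathcal F_t$-measurable $N\in[0,1]$ satisfies
$$E\big[|\rho_t-q_t(z)|\,|N-\mathbf 1_{Z_t>z}|\big]=E^QN-Q(Z_t>z)+q_t(z)(1-z-EN).\tag{2.1}$$

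Put $h=1/n$ and $L=\log n$. Let $\xi_i$ be the stock's return over $[(i-1)h,ih]$ divided by $\sigma\sqrt h$. The payoffs attainable with $n$ dates form the space
$$\mathcal A_n=\Big\{y+\sum_{i=1}^n\gamma_i\xi_i:\ y\in\mathbb R,\ \gamma_i\in L^2(\mathcal F_{(i-1)h})\Big\}.$$
The associated wealth processes are $Q$-martingales. Each moment of $\xi$ is bounded in $n$, and
$$E\xi=\theta\sqrt h+O(h^{3/2}),\qquad E\xi^2=1+O(h),\qquad E\xi^3=O(\sqrt h).\tag{2.2}$$
The same holds under $Q$, except that $E^Q\xi=0$.

Under either measure, $\xi$ is an increasing function of a standard normal $\zeta$, with $|\xi|\le Ce^{2|\zeta|}$ and $\xi=\zeta+o(1)$ on $|\zeta|\le2L^2$. Hence, as $x\to\infty$ with $x\le L^2$,
$$\Pr(\pm\xi>x),\quad E(\pm\xi-x)^+,\quad E[|\xi|;|\xi|\ge x]\quad\text{all equal }e^{-(1/2+o(1))x^2}.\tag{2.3}$$
Throughout, $c$ and $C$ are positive constants independent of $n$.

### 2.2. The behavioral mean-variance problem

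Let $Y$ be terminal wealth minus the target, and define
$$\widetilde EY=\int_0^\infty\!\big[w_+(P(Y>x))-w_-(P(Y<-x))\big]dx,$$
$$\widetilde VY=\int_0^\infty\!2x\big[w_+(P(Y>x))+w_-(P(Y<-x))\big]dx.$$
Fix $y_0<0$. Then $V$ is the infimum of $\widetilde VY$ over $Y\in L^2$ with $\widetilde EY=0$ and $E^QY=y_0$. This is problem (2.7) of Bi et al. (2018). The value $V_n$ is the same infimum over $\mathcal A_n$, with $\inf\emptyset=\infty$.

**Assumption 2.1.** The functions $w_\pm$ are continuous bijections of $[0,1]$ that are $C^2$ with $w_\pm'>0$ on $(0,1)$. There are $a\in(0,1]$ and $\kappa_\pm>0$, with $\kappa_\pm<1$ if $a=1$, such that as $p\downarrow0$,
$$\log\frac1{w_\pm(p)}\sim\kappa_\pm\Big(\log\frac1p\Big)^a,\tag{2.4}$$
$$pw_\pm''(p)=O(w_\pm'(p)),\qquad w_\pm(p)=O\big(p\log(1/p)\,w_\pm'(p)\big).\tag{2.5}$$

This covers concave powers, the functions of Prelec (1998), and those of Tversky and Kahneman (1992) in the usual parameter range.

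The largest price of an event of probability $p$ is $\ell(p)=\int_0^pq=p^{1+o(1)}$. Assumption 2.1 gives $\ell(p)=o(w_\pm(p))$ and $w_\pm(p)\ge cp$. It also gives $w_\pm'(p)\ge p^{-c}$ for small $p$.

Put $\mathcal J(Y)=-2E^QY-\widetilde VY$. Let $S$ and $S_n$ be its suprema subject to $\widetilde EY=0$, over $L^2$ and $\mathcal A_n$ respectively. Optimizing over positive multiples of $Y$ gives
$$V=y_0^2/S,\qquad V_n=y_0^2/S_n.\tag{2.6}$$

### 2.3. The optimal quantile functions

Write $\omega_+(z)=w_+'(1-z)$ and $\omega_-(z)=w_-'(z)$. For a quantile function $G$, let $\mathbf e(G)$ be the vector of the six numbers
$$e_\pm=\int_0^1G^\pm\omega_\pm,\qquad v_\pm=\int_0^1(G^\pm)^2\omega_\pm,\qquad y_\pm=\int_0^1G^\pm q.$$
Put $\mathcal K(G)=2(y_--y_+)-v_+-v_-$. If $Y$ has quantile function $G$, then $\widetilde EY=e_+-e_-$ and
$$\mathcal J(Y)=\mathcal K(G)-2\mathcal D(Y),\qquad\mathcal D(Y)=E^QY-\int_0^1qG.$$
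The quantity $\mathcal D$ is the inefficiency cost of Dybvig (1988). Integrating (2.1) over levels gives
$$\mathcal D(Y)=\int E\big[|\rho-q(F_Y(x))|;\{Y>x\}\triangle\{Z>F_Y(x)\}\big]dx\ge0.\tag{2.7}$$
Also $\mathcal D(G(Z))=0$. Thus $S=\sup\{\mathcal K(G):e_+=e_-\}$, and we call a maximizer *optimal*. The efficient terminal wealths are the target plus $|y_0|G(Z)/S$, with $G$ optimal.

Rescaling $G^+$ and $G^-$ separately shows that, whenever $e_\pm>0$,
$$\mathcal R(G):=\frac{\big((y_-/e_--y_+/e_+)^+\big)^2}{v_+/e_+^2+v_-/e_-^2}\le S,$$
and that $\mathcal R(G)\ge\mathcal K(G)$ if $e_+=e_-$.

**Lemma 2.1.** *We have $0<S<\infty$. Every maximizing sequence $G_n$ has a subsequence converging a.e. to an optimal $G$, with $\mathbf e(G_n)\to\mathbf e(G)$.*

**Proof.** For small $p$ we have $\mathcal R(\mathbf 1_{(1-p,1)}-\mathbf 1_{(0,1/2]})>0$, so $S>0$. Since $w_\pm(p)\ge cp$, we have $v_++v_-\ge c\int G^2$. As $q\in L^2$, it follows that $S<\infty$ and that $v_\pm(G_n)$ and $\int G_n^2$ are bounded.

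Helly's theorem gives an a.e. limit $G$ along a subsequence. The numbers $e_\pm,y_\pm$ converge by uniform integrability, and $v_\pm$ are lower semicontinuous by Fatou's lemma. So $G$ is optimal, which forces $v_\pm$ to converge too. $\square$

Fix an optimal $G$, with distribution function $F$. Define
$$\lambda=\frac{y_++v_+}{e_+},\qquad\Lambda(z,y)=(2\lambda y-y^2)\,\omega_{\operatorname{sgn}y}(z)-2q(z)y.$$
Optimality under scaling gives $y_--y_+=v_++v_-=S$. The partial derivatives of $\mathcal R$ with respect to $e_\pm,v_\pm,y_\pm$ at $\mathbf e(G)$ are therefore $\pm2\lambda,-1,\mp2$. Consequently, when $\mathbf e(G_1)$ and $\mathbf e(G_2)$ tend to $\mathbf e(G)$,
$$\mathcal R(G_2)-\mathcal R(G_1)=\int_0^1[\Lambda(z,G_2)-\Lambda(z,G_1)]dz+o(|\mathbf e(G_2)-\mathbf e(G_1)|).\tag{2.8}$$

**Lemma 2.2.**

(i) *$G$ has at most one jump. If it jumps at $z_1$ from $\alpha$ to $\beta$, then $\alpha<0<\beta$ and*
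$$\Lambda(z_1,\alpha)=\Lambda(z_1,\beta),\qquad\lambda[w_+(1-z_1)+w_-(z_1)]=1.$$
*Moreover, $\partial_y\Lambda(z_1,\cdot)$ is negative on $(\alpha,0)$ and positive on $(0,\beta)$.*

(ii) *For a.e. $x\in(G(0+),G(1-))$ outside the jump interval,*
$$(\lambda-x)\,\omega_{\operatorname{sgn}x}(F(x))=q(F(x)).$$

(iii) *If $G$ jumps, then $G(1-)=\lambda>\beta$ and $f:=G(0+)$ is finite. On $(f,\lambda)$, $F$ is bounded away from zero and $1-F(x)\ge c(\lambda-x)^C$.*

**Proof.** (i) Replace $G$ by a constant $y\in[\alpha,\beta]$ on a short interval on either side of $z_1$. Then (2.8) gives
$$\Lambda(z_1,y)\le\min\{\Lambda(z_1,\alpha),\Lambda(z_1,\beta)\}.$$
So the two endpoint values agree. Since $\Lambda(z_1,\cdot)$ is strictly concave on each half-line, the jump straddles zero and the derivative has the stated signs. The perturbation $G+s$ gives the identity for $\lambda$.

(ii) Replace $F$ by $F+s\varphi(F)$, where $\varphi\in C_c^1(0,1)$ vanishes near the jump, if there is one. Then (2.8) gives $\int\partial_y\Lambda(F(x),x)\varphi(F(x))dx=0$. Outside the jump interval $x=G(F(x))$, so $\partial_y\Lambda(F(x),x)$ is a function of $F(x)$. It must therefore vanish a.e.

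(iii) Since $v_+\ge\beta e_+$ and $y_+>0$, we have $\lambda>\beta$. Then (ii) gives $G(1-)\le\lambda$. The perturbation $G+s\mathbf 1_{(1-p,1)}$ gives $(\lambda-G(1-))w_+(p)\le pq(1-p)$, and letting $p\downarrow0$ yields $G(1-)=\lambda$.

The remaining claims follow from (ii), because $q(z)/\omega_-(z)\to0$ as $z\downarrow0$ and $q(z)/\omega_+(z)\le(1-z)^c$ near $z=1$. $\square$

### 2.4. The main result

**Assumption 2.2.** Every optimal quantile function has a jump.

For an optimal $G$ with a jump, put
$$J=\beta-\alpha,\qquad b=\Phi^{-1}(z_1)+\theta,\qquad d(y)=\operatorname{dist}(y,\{\alpha,\beta\}).$$
Let $\iota=1$ if $a=1$ and $\iota=0$ otherwise. For $s\in[1/2,1]$, set $k_0=\iota(1-s)$ and $k_\pm=\kappa_\pm^{-1/a}-\iota s$. Define
$$\Pi_s(y)=\max\Big\{\frac{k_0}{d(y)^2},\frac{k_+}{(\lambda-y)^2},\frac{k_-}{(y-f)^2}\Big\},\qquad H_s=\sup_{0\ne\psi\in C_c^1(\alpha,\beta)}\frac{\int\Pi_s\psi^2}{\int(\psi')^2}.$$

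Hardy's inequality states that $\int\psi^2/d^2\le4\int(\psi')^2$. The constant 4 is best even for functions supported near one endpoint (Hardy, Littlewood, & Pólya, 1952). Hence $0<H_s<\infty$. Also $H_s$ is nonincreasing in $s$. Put
$$\mu=4\int_{1/2}^1H_s\,ds,\qquad\Gamma(G)=\frac{\theta\phi(b)J\mu}{S}.$$

**Theorem 2.1.** *Let Assumption 2.1 hold.*

(i) *If $1/2\le a\le1$ and Assumption 2.2 holds, then*
$$\lim_{n\to\infty}\frac{n}{(\log n)^{1+1/a}}\Big(\frac{V_n}V-1\Big)=\min_{G\text{ optimal}}\Gamma(G)\in(0,\infty).$$

(ii) *If $a<1/2$, then $V$ is finite and attained, while $V_n=\infty$ for every $n$.*

**Proof.** Part (i) follows from (2.6) and Theorems 3.1 and 4.1 below.

For (ii), the claim about $V$ is Lemma 2.1. Let $Y\in\mathcal A_n$ be nonconstant, and consider its last position that is not a.s. zero. On an event of positive probability, the preceding wealth is bounded and this position has one sign and is bounded away from zero. The next return is an independent shifted lognormal variable. Hence $P(\pm Y>x)\ge\exp(-C\log^2x)$ for one sign and all large $x$.

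By (2.4), the distorted tail is at least $\exp(-C\log^{2a}x)=x^{-o(1)}$. So $\widetilde VY=\infty$. A constant $Y$ is infeasible because $y_0<0$. $\square$

**Remark 2.1.** Write $\Theta=L^{1/a}$ from now on. When probability $n^{-s}$ remains in $(\alpha,\beta)$, the largest affordable position at wealth $y$ turns out to be about $(2\Theta\Pi_s(y))^{-1/2}$. This removes a fraction $1/(4\Theta H_s)$ of that probability per period. Reducing it from $n^{-1/2}$ to $n^{-1}$ thus takes $\mu\Theta L$ periods.

## 3. The lower bound

In Sections 3 and 4 the hypotheses of Theorem 2.1(i) are in force.

**Theorem 3.1.** *There is an optimal $G$ with $\liminf n(S-S_n)/(\Theta L)\ge S\,\Gamma(G)$.*

We may assume that the lower limit is finite, and we pass to a subsequence realizing it. Choose $Y=Y^{(n)}\in\mathcal A_n$ with $\widetilde EY=0$ and
$$\varepsilon_n:=S-\mathcal J(Y)\le S-S_n+1/n\le n^{-1+o(1)}.$$
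By Lemma 2.1, we may assume that its quantile function $G_n$ converges to an optimal $G$. Then
$$S-\mathcal R(G_n)\le\varepsilon_n,\qquad2\mathcal D(Y)\le\varepsilon_n,\qquad EY^2\le C.\tag{3.1}$$
Fix $\vartheta\in(0,1)$. Put $m=\lfloor\vartheta\mu\Theta L\rfloor$, $\delta=m/n$, $t=1-\delta$ and $Y_u=E^Q[Y|\mathcal F_u]$.

### 3.1. Nearly efficient terminal wealth

**Lemma 3.1.** *For each small $\eta>0$,*
$$E^Q(Y-\lambda-\eta)^+\le e^{-(\kappa_+^{-1/a}-o(1))\Theta},\qquad E^Q(f-\eta-Y)^+\le e^{-(\kappa_-^{-1/a}-o(1))\Theta}.\tag{3.2}$$
*There is also $r>0$ such that $\mathcal E=\{|B_t-b|\le r\}$ satisfies*
$$E^Q[(d(Y)-\eta)^+;\mathcal E]\le n^{-1+o(1)}.\tag{3.3}$$

**Proof.** Apply (2.8) to $G_n$ and its truncation to $[f-\eta/2,\lambda+\eta/2]$. The integral in (2.8) is at least
$$\int_{\lambda+\eta/2}^\infty2(x-\lambda)w_+(1-F_Y(x))dx+\int_{-\infty}^{f-\eta/2}2\big[(\lambda-x)w_-(F_Y(x))-\ell(F_Y(x))\big]dx.$$
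The tail probabilities here tend to zero, and $\ell=o(w_\pm)$. So this expression is at least a constant times the change in $\mathbf e$. By (3.1), it is $O(\varepsilon_n)$.

In particular, $\int_{\lambda+\eta/2}^\infty w_+(P(Y>x))dx\le C\varepsilon_n$. By (2.4),
$$P(Y>\lambda+\eta)\le p_n:=e^{-(\kappa_+^{-1/a}-o(1))\Theta}.$$
Since $Q(Y>x)\le\ell(P(Y>x))$, we obtain
$$E^Q(Y-\lambda-\eta)^+\le C\varepsilon_n\sup_{p\le p_n}\frac{\ell(p)}{w_+(p)}\le C\varepsilon_n\,p_n^{1-\iota\kappa_+-o(1)}.$$
This is the first bound in (3.2). The second follows in the same way.

Next raise the values of $G_n$ in $[0,\beta-\eta/2]$ to $\beta-\eta/2$, and lower those in $[\alpha+\eta/2,0)$ to $\alpha+\eta/2$. The affected interval shrinks to $z_1$. By Lemma 2.2(i) and (2.8), $\mathcal R$ increases by at least $c$ times the $L^1$ change in $G_n$. Hence
$$E[(d(Y)-\eta)^+;\alpha<Y<\beta]\le C\varepsilon_n.$$

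Finally, for some $\eta'>0$ and all large $n$, we have $F_Y(\beta+\eta)\ge z_1+2\eta'$ and $F_Y(\alpha-\eta)\le z_1-2\eta'$. So (2.7) gives
$$E\big[(Y-\beta-\eta)^++(\alpha-\eta-Y)^+;|Z-z_1|\le\eta'\big]\le C\varepsilon_n.$$
The kernel $\rho$ is bounded on $\{|Z-z_1|\le\eta'\}$. For small $r$, the rest of $\mathcal E$ has probability at most $e^{-c/\delta}$, and Hölder's inequality with $EY^2\le C$ controls its contribution. This proves (3.3). $\square$

### 3.2. The outcome is settled early

**Lemma 3.2.** *Let $k>0$ be Lipschitz on a compact interval. Let $\psi$ solve $\psi''=-k\psi$ there, be positive in the interior, and vanish at the endpoints and outside. Given $\nu>0$, for all small $|\gamma|$ and $h$ and all $y$ in the interval,*
$$E^Q\psi(y+\gamma\xi)\ge\big(1-\tfrac12(1+\nu)k(y)\gamma^2\big)\psi(y).$$

**Proof.** The function $\psi$ is the sum of its linear continuation beyond the endpoints, whose second derivative is Lipschitz, and two convex hinge functions. Let $r$ be the distance from $y$ to the nearer endpoint. Taylor's formula gives
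$$E^Q\psi(y+\gamma\xi)\ge\psi(y)-\tfrac12k(y)\psi(y)\gamma^2E^Q\xi^2-C|\gamma|^3+c\min_\pm E^Q(\pm\gamma\xi-r)^+.$$
By concavity, $\psi(y)\ge cr$. If $r\ge K|\gamma|$ with $K$ large, the cubic term is at most $\nu k\psi\gamma^2/4$. If $r<K|\gamma|$, the last term is at least $c_K|\gamma|$ and absorbs the cubic term. $\square$

**Lemma 3.3.** *For each small $\nu>0$, let $\mathcal E$ be given by Lemma 3.1 with $\eta=\nu^2$. Then $Q(d(Y_t)>2\nu,\mathcal E)=o(\sqrt\delta)$.*

**Proof.** Values of $Y_t$ outside $[\alpha-2\nu,\beta+2\nu]$ are covered by (3.3) and Jensen's inequality.

Let $I_\nu=[\alpha+\nu,\beta-\nu]$, and define $H_s^\nu$ like $H_s$ on this interval. Then $H_s^\nu\uparrow H_s$ as $\nu\downarrow0$. Let $\psi_s$ be the principal Dirichlet eigenfunction, so that $-H_s^\nu\psi_s''=\Pi_s\psi_s$ on $I_\nu$, and extend it by zero. Each $\psi_s$ is comparable to the distance from the complement of $I_\nu$.

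Fix $s$. Call a position $\gamma$, taken at a date $u\ge t$, *large* if
$$Y_u\in I_\nu\quad\text{and}\quad|\gamma|>(1+2\nu)\big(2\Theta\Pi_s(Y_u)\big)^{-1/2}.$$
Suppose the position is large and the term with $k_+$ attains the maximum in $\Pi_s(Y_u)$. We have $\lambda+\eta-Y_u\le(1+\nu)(\lambda-Y_u)$. Jensen's inequality and (2.3) therefore give
$$E^Q[(Y-\lambda-\eta)^+|\mathcal F_u]\ge e^{-(1-\nu)k_+\Theta}.$$
By (3.2), this situation has probability at most $n^{-s+o(1)}$. The term with $k_-$ is symmetric. The term with $k_0$ can attain the maximum only if $a=1$ and $s<1$. In that case use (3.3) and the convex function $(y-\beta-\eta)^++(\alpha-\eta-y)^+$. Altogether,
$$Q(\text{the position at }u\text{ is large},\ \mathcal E)\le n^{-s+o(1)}.$$

Apply Lemma 3.2 to all other positions taken from $I_\nu$. It gives
$$E^Q[\psi_s(Y_u);\mathcal E]\le\exp\Big(\frac{1+7\nu}{4\Theta H_s^\nu}\Big)E^Q[\psi_s(Y_{u+h});\mathcal E]+n^{-s+o(1)}.$$
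Thus a bound $n^{-s+o(1)}$ at one date yields the bound $n^{-s+\tau+o(1)}$ for the preceding $4\tau H_s^\nu\Theta L/(1+7\nu)$ dates, as long as they are not before $t$.

By (3.3), the bound holds at maturity with $s=1$. Take $1/(2\tau)$ to be a large integer and use $s=1,1-\tau,\dots,\frac12+2\tau$ in turn. Each change of eigenfunction costs a constant factor. Since $\vartheta<1$, these blocks cover all $m$ periods once $\tau$ and then $\nu$ are small. Hence
$$Q(\alpha+2\nu<Y_t<\beta-2\nu,\mathcal E)\le n^{-1/2-\tau+o(1)}.\qquad\square$$

**Proof of Theorem 3.1.** Fix $x\in(\alpha,\beta)$ and $K>0$. Put
$$A=\{Y>x\},\qquad A'=\{Y_t>x\},\qquad b_n=\Phi^{-1}(F_Y(x))+\theta.$$
Then $b_n\to b$. If $|Y_t-\alpha|\le2\nu$, the martingale property gives
$$(x-\alpha)Q(A|\mathcal F_t)\le E^Q[(Y-\alpha)^+|\mathcal F_t]\le3\nu+E^Q[(d(Y)-\nu^2)^+|\mathcal F_t].$$
A symmetric bound holds near $\beta$.

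Let $\mathcal W=\{|B_t-b_n|\le K\sqrt\delta\}$. Lemma 3.3 and (3.3) give $Q((A\triangle A')\cap\mathcal W)\le C\nu\sqrt\delta+o(\sqrt\delta)$, with $C$ independent of $\nu$. So this probability is $o(\sqrt\delta)$.

The integrand in (2.7) equals $E^Q[|e^{\theta(B_1-b_n)}-1|;A\triangle\{B_1>b_n\}]$. It is therefore at least
$$\theta E^Q\big[|B_1-b_n|\wedge K\sqrt\delta;\ (A'\triangle\{B_1>b_n\})\cap\mathcal W\big]-o(\delta).$$
Among events $A'\in\mathcal F_t$, this is least for $A'=\{B_t>b_n\}$. For that event it equals
$$\theta\phi(b)\,\delta\int_{-K}^KE[(\zeta-|u|)^+\wedge K]\,du+o(\delta),$$
where $\zeta$ is standard normal. The integral tends to $1/2$ as $K\to\infty$.

Fatou's lemma in $x$ and (3.1) now give $\varepsilon_n\ge(\theta\phi(b)J-o(1))\delta$. Let $\vartheta\uparrow1$. $\square$

## 4. An asymptotically efficient strategy

**Theorem 4.1.** *For every optimal $G$, $\limsup n(S-S_n)/(\Theta L)\le S\,\Gamma(G)$.*

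### 4.1. The loss from an imperfect payoff

For a level $x\in(f,\lambda)$, define the weight
$$\chi_x=|\rho-q(F(x))|+\frac{|Z-F(x)|}{1-F(x)}.$$
Let $\mathcal O=(f,\alpha)\cup(\beta,\lambda)$, and put
$$\mathcal T(Y)=\int_\lambda^\infty xw_+(P(Y>x))dx+\int_{-\infty}^f|x|w_-(P(Y\le x))dx.$$

**Lemma 4.1.** *Let $\delta=\delta_n\to0$ and $Y\in\mathcal A_n$. Let $\widehat Y$ take values in $[f,\alpha]\cup[\beta,\lambda]$, and put $A=\{\widehat Y\ge\beta\}$. Suppose that*
$$E[(1+\rho)|Y-\widehat Y|]+\mathcal T(Y)+(P(A)-1+z_1)^2=o(\delta),$$
$$\mathcal C:=\int_{\mathcal O}E\big[\chi_x;\{\widehat Y>x\}\triangle\{Z>F(x)\}\big]dx\to0.$$
*Then, with $C$ depending only on the model and $G$,*
$$S-S_n\le2J\,E\big[|\rho-q(z_1)|;A\triangle\{Z>z_1\}\big]+C\mathcal C+o(\delta).$$

**Proof.** Put $\mathcal L=\mathcal J+2\lambda\widetilde E$. From the definitions,
$$S-\mathcal L(Y)=2\int\Big[(\lambda-x)\int_{F(x)}^{F_Y(x)}\omega_{\operatorname{sgn}x}+Q(Y>x)-Q(Z>F(x))\Big]dx.$$
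Levels outside $(f,\lambda)$ contribute at most $o(\delta)$. For a.e. other level, with $z=F(x)$, $p=1-z$ and $\Delta=F_Y(x)-z$, we claim
$$(\lambda-x)\int_z^{z+\Delta}\omega_{\operatorname{sgn}x}\le(\lambda-x)\omega_{\operatorname{sgn}x}(z)\Delta+C\min\{|\Delta|,\Delta^2/p\}.\tag{4.1}$$
For $z$ in a compact subset of $(0,1)$, this follows from Taylor's formula and the boundedness of $w_\pm$. By Lemma 2.2(iii), only small $p$ remains. There the remainder is
$$q(z)\,\frac{w_+(p)-w_+(p-\Delta)-w_+'(p)\Delta}{w_+'(p)}.$$
By (2.5), the fraction is at most $C\Delta^2/p$ if $|\Delta|\le p/2$, and at most $C|\Delta|\log(1/p)$ otherwise. Since $q(1-p)\log(1/p)$ is bounded for small $p$, (4.1) follows.

In the resulting bound, replace $Y$ by $\widehat Y$. This costs $CE[(1+\rho)|Y-\widehat Y|]$ and a constant factor in the last term of (4.1). Every event $M$ satisfies
$$P(M)^2\le4E[|Z-z|;M].\tag{4.2}$$
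By Lemma 2.2(ii), (2.1) and (4.2), the levels in $\mathcal O$ contribute at most $C\mathcal C$.

On $(\alpha,\beta)$ the difference $\Delta$ is now constant. By Lemma 2.2(i),
$$\int_\alpha^\beta(\lambda-x)\omega_{\operatorname{sgn}x}(z_1)dx=Jq(z_1).$$
So (2.1) gives the asserted bound for $S-\mathcal L(Y)$.

It remains to restore the constraint. Put $k(s)=w_+(1-F_Y(s))+w_-(F_Y(s))\ge c$. For a.e. $s$,
$$\frac d{ds}\widetilde E(Y-s)=-k(s),\qquad\frac d{ds}\mathcal L(Y-s)=2\widetilde E(Y-s)+2(1-\lambda k(s)).$$
The hypotheses imply that $Y\to G(Z)$ in law and $\widetilde EY\to0$. Hence the root $s^*$ of $\widetilde E(Y-s)=0$ tends to zero.

For $|s|\le|s^*|$ we have $F_Y(s)=z_1+o(\sqrt\delta)$, so $1-\lambda k(s)=o(\sqrt\delta)$ by Lemma 2.2(i). Therefore
$$S_n\ge\mathcal L(Y-s^*)\ge\mathcal L(Y)+c(s^*)^2-o(\sqrt\delta)|s^*|\ge\mathcal L(Y)-o(\delta).\qquad\square$$

### 4.2. Two trading rules

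We first work with truncated returns. Put $\Xi=\sqrt\Theta\,L^{1/10}$. On $\{|\xi|>\Xi\}$, replace $\xi$ by its conditional $Q$-mean on that event. The new return $\bar\xi$ has $E^Q\bar\xi=0$ and, by (2.3), $|\bar\xi|\le2\Xi$. It satisfies (2.2), and the upper bounds in (2.3) for $x=O(\sqrt\Theta)$. Until the last step of Section 4.3, wealth is computed with $\bar\xi$.

Put $\delta'=\Theta\sqrt L/n$. The first rule is a capped discrete version of the goal-reaching strategy of Browne (1999). A related recursion is used for sequential testing by Martinez-Taboada and Ramdas (2026).

**Lemma 4.2.** *Let $u\ge1/2$ be a date of the grid. For $z\in(0,1)$ there are wealth processes in $[0,1]$, with positions bounded by 1 and initial values $Q(Z_u>z)$. Their values $N^z$ at time $u$ are nonincreasing in $z$. For each fixed $p<1$, uniformly in $z$ and $u$,*
$$1-z-EN^z\le C\delta'(1-z)^p,\qquad E\sqrt{N^z(1-N^z)}\le n^{-1/2+o(1)}.$$

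**Proof.** See Appendix A. $\square$

For $z$ bounded away from zero, both $|\rho_u-q_u(z)|$ and $(1+\rho_u)|Z_u-z|$ are at most $C|\rho_u/q_u(z)-1|$. For such $z$, (2.1) therefore gives
$$E\Big[\big(|\rho_u-q_u(z)|+(1+\rho_u)|Z_u-z|\big)\,|N^z-\mathbf 1_{Z_u>z}|\Big]\le C\delta'(1-z)^p.\tag{4.3}$$

The second rule empties the jump interval.

**Lemma 4.3.** *Let $\mu'>\mu$. There are integers $m$ with $c\Theta L\le m\le\mu'\Theta L$ and a rule with bounded positions for the last $m$ periods, with the following property. Put $t=1-m/n$. Start the rule on an event $\mathcal G\in\mathcal F_t$ from wealth $Y_t\in(\alpha,\beta)$ with $E[\sqrt{d(Y_t)};\mathcal G]\le n^{-1/2+o(1)}$. Then the final wealth satisfies $E[d(Y);\mathcal G]\le n^{-1-c}$ and*
$$E[(Y-\lambda)^+;\mathcal G]\le e^{-(\kappa_+^{-1/a}+c)\Theta},\qquad E[(f-Y)^+;\mathcal G]\le e^{-(\kappa_-^{-1/a}+c)\Theta}.\tag{4.4}$$
*The same implication holds under $Q$.*

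**Proof.** Fix a small $\epsilon>0$. Define $\Pi_s^\epsilon$ by adding $\epsilon$ to each of $k_0,k_+,k_-$. Its Hardy constant is at most $H_s+4\epsilon$. Put $H_s'=(1+\epsilon)(H_s+4\epsilon)$, and choose $p\in(1/2,1)$ with $p(1-p)>1/(4+4\epsilon)$.

By Hardy's inequality, the functional
$$\int\big[(\psi')^2-\Pi_s^\epsilon\psi^2/H_s'-2d^{p-2}\psi\big]$$
is continuous, strictly convex and coercive on $H_0^1(\alpha,\beta)$. Its minimizer $\psi_s$ is nonnegative and solves
$$-\psi_s''=\Pi_s^\epsilon\psi_s/H_s'+d^{p-2}.$$
So $\psi_s$ is positive and concave.

Near either endpoint, $\Pi_s^\epsilon=k/d^2$ for a constant $k$. Sharpness of Hardy's inequality gives $k/H_s'\le1/(4+4\epsilon)<p(1-p)$. Solving this Euler equation in $H^1$ gives $\psi_s=c_1d^p+c_2d^{p'}$ with $c_1>0$ and $p'>p$. Thus $\psi_s$ is comparable to $d^p$ on $(\alpha,\beta)$. Extend it by zero.

Take $1/(2\tau)$ to be a large integer. Use successive blocks $s=\frac12,\frac12+\tau,\dots,1$, of $\lceil4\tau H_s'\Theta L\rceil$ periods each. Their total length is at most $\mu'\Theta L$ for small $\epsilon,\tau$ and large $n$. In block $s$, at wealth $y\in(\alpha,\beta)$, hold
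$$\gamma=(2\Theta\Pi_s^\epsilon(y))^{-1/2}\le Cd(y)/\sqrt\Theta.$$
Stop trading on leaving the interval.

Concavity gives $|\psi_s'|\le\psi_s/d$. On $\{|\bar\xi|\le\Theta^{1/4}\}$, the product $\Pi_s^\epsilon\psi_s$ changes by a factor $1+o(1)$ along the step, and we use Taylor's formula. On the complement we use $\psi_s(y+\gamma\bar\xi)\le\psi_s(y)(1+|\bar\xi|)$ and (2.3). This gives
$$E\psi_s(y+\gamma\bar\xi)\le\Big(1-\frac{1-o(1)}{4\Theta H_s'}\Big)\psi_s(y).$$
By induction, the expectation of $\psi_s$ on $\mathcal G$ is at most $n^{-s+o(1)}$ throughout block $s$. At maturity it is at most $n^{-1-\tau+o(1)}$.

Since $\gamma\le C\psi_s(y)$, the expected overshoot of $[\alpha,\beta]$ in one step is at most $\psi_s(y)e^{-(k_0+\epsilon-o(1))\Theta}$. The overshoots of $\lambda$ and $f$ obey the same bound with $k_+$ and $k_-$. Summing over the periods proves all three estimates. The argument applies under either measure. $\square$

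### 4.3. Proof of Theorem 4.1

We use an elementary rearrangement fact. Let $N:(l,r)\to[0,1]$ and $y=l+\int N$. If $\chi\ge0$ is nonincreasing to the left of $x_0$ and nondecreasing to the right, then
$$\int_l^r\chi\,|\mathbf 1_{x<y}-\mathbf 1_{x<x_0}|\,dx\le\int_l^r\chi\,|N-\mathbf 1_{x<x_0}|\,dx.\tag{4.5}$$
Indeed, we may take $x_0\in[l,r]$. If $y>x_0$, then $N$ has mass at least $y-x_0$ to the right of $x_0$, and $(x_0,y)$ is the cheapest place for that mass. The other case is symmetric. The weight $\chi_x$ has this shape about $x_0=G(Z)$.

***Step 1: The strategy.*** Take $m$ from Lemma 4.3, and put $\delta=m/n$ and $t=1-\delta$. Then $\delta'=o(\delta)$. Fix a small $\eta>0$ and let
$$\mathcal N=\{x\in(f,\lambda):|F(x)-z_1|\le\eta\},\qquad\mathcal E=\{|Z_t-z_1|\le\eta/2\}.$$
For each level $x$, let $N_x$ be the process of Lemma 4.2 with $z=F(x)$. Its horizon is $t$ if $x\in\mathcal N$, after which it stays in cash, and 1 otherwise. Hold the portfolio with wealth $f+\int_f^\lambda N_x\,dx$.

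On $\mathcal E$, close all positions at time $t$, and follow Lemma 4.3 if $Y_t\in(\alpha,\beta)$. Off $\mathcal E$, keep the portfolio until maturity. Call the final wealth $Y$, and define $\widehat Y$ as follows:

- On $\mathcal E$ with $Y_t\in(\alpha,\beta)$, it is the point of $\{\alpha,\beta\}$ nearest to $Y$.
- On the rest of $\mathcal E$, it is the point of $\overline{\mathcal N}$ nearest to $Y$.
- Off $\mathcal E$, it is $\beta+\int_\beta^\lambda N_xdx$ if $Z_t>z_1$, and $f+\int_f^\alpha N_xdx$ otherwise.

The event $\{|Z-Z_t|>\eta/4\}$ has probability at most $e^{-c/\delta}$. We call it negligible and discard it only where the integrand is at most $C(1+\rho)$. On the rest of $\mathcal E$, $\rho$ is bounded above and below.

***Step 2: The distance between $Y$ and $\widehat Y$.*** Let $X=\inf\mathcal N+\int_{\mathcal N}N_xdx$. For $x\notin\mathcal N$, we have $|Z-F(x)|\ge\eta/4$ on the non-negligible part of $\mathcal E$. So (4.3) and the $Q$-martingale property give
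$$E[|Y_t-X|;\mathcal E]=O(\delta').\tag{4.6}$$
Monotonicity in $z$ gives $X-\alpha\le CN^{z_1}$ and $\beta-X\le C(1-N^{z_1})$. With Lemma 4.2 and (4.6), this verifies the hypothesis of Lemma 4.3 under both measures.

Off $\mathcal E$, the difference $Y-\widehat Y$ involves only levels with $|F(x)-Z_t|\ge\eta/2$, and (4.3) applies again. Hence
$$E[(1+\rho)|Y-\widehat Y|]=O(\delta').$$

***Step 3: Levels in $\mathcal N$, on $\mathcal E$.*** Put
$$M_x=\mathcal E\cap\big(\{\widehat Y>x\}\triangle\{Z_t>F(x)\}\big).$$
We claim that
$$\int_{\mathcal N}E[|Z_t-F(x)|;M_x]\,dx=O(\delta').\tag{4.7}$$
With $X$ in place of $\widehat Y$, this follows from (4.5) and (4.3). By (4.6), it also holds with $Y_t$. Passing from $Y_t$ to $\widehat Y$ matters only when $x$ and $Y_t$ both lie in $(\alpha,\beta)$. In that case $F(x)=z_1$, and the martingale property gives
$$J\,Q(M_x|\mathcal F_t)\le\int_\alpha^\beta|\mathbf 1_{Y_t>y}-\mathbf 1_{Z_t>z_1}|\,dy+E^Q[|Y-\widehat Y|\,|\mathcal F_t].$$
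This proves (4.7).

On $\mathcal E$ we have $|Z-Z_t|\le\sqrt\delta(1+|\zeta|)$, where $\zeta$ is standard normal and independent of $Z_t$. Splitting according to whether $|Z_t-F(x)|\le r\sqrt\delta(1+|\zeta|)$ gives
$$E[\sqrt\delta(1+|\zeta|);M_x]\le Cr\delta+r^{-1}E[|Z_t-F(x)|;M_x].$$
Take $r=\sqrt{\delta'/\delta}$. For $x\in\mathcal N$, we have $\chi_x\le C|Z-F(x)|$ on the non-negligible part of $\mathcal E$. Therefore
$$\int_{\mathcal N}E[\chi_x;M_x]\,dx=o(\delta).\tag{4.8}$$
Also, by (2.1), uniformly for $z$ near $z_1$,
$$E\big[|\rho-q(z)|;\{Z_t>z\}\triangle\{Z>z\}\big]=Q(Z_t>z)-Q(Z>z)\sim\tfrac12\theta\phi(\Phi^{-1}(z)+\theta)\,\delta.\tag{4.9}$$

For $x\in(\alpha,\beta)$ we have $M_x=A\triangle\{Z_t>z_1\}$, where $A=\{\widehat Y\ge\beta\}$. So (4.2), applied to $Z_t$, and (4.7)–(4.9) yield
$$(P(A)-1+z_1)^2=o(\delta),\qquad E\big[|\rho-q(z_1)|;A\triangle\{Z>z_1\}\big]\le\big(\tfrac12\theta\phi(b)+o(1)\big)\delta.$$

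***Step 4: The quantity $\mathcal C$.*** On $\mathcal E$, the levels in $\mathcal N\cap\mathcal O$ contribute at most $C(|\mathcal N|-J)\delta+o(\delta)$, by (4.8) and (4.9). Levels outside $\mathcal N$ contribute only on the negligible event. Off $\mathcal E$, the same is true of levels on the side of the jump opposite to $Z_t$. In both cases $\chi_x\le C(1+\rho)$ wherever there is a contribution.

For the remaining levels off $\mathcal E$, (4.5) bounds the contribution by
$$\int_{\mathcal O}E\big[\chi_x|N_x-\mathbf 1_{Z>F(x)}|\big]dx.$$
For $x\in\mathcal N$ the integrand is $O(\delta)$, by (2.1), (4.9) and Lemma 4.2. For other $x$ it is at most $C\delta'(1-F(x))^{p-1}$, by (4.3). This is integrable for $p$ close to 1, by Lemma 2.2(iii). Thus
$$\mathcal C\le C(|\mathcal N|-J)\delta+o(\delta),$$
with $C$ independent of $\eta$.

***Step 5: The true returns.*** Follow the same strategy in the true market, but stop after the first return with $|\xi_i|>\Xi$. The final wealth changes only on an event of probability at most $e^{-c\Theta L^{1/5}}$, and it satisfies $|Y|\le C(1+\max_i|\xi_i|)$. So the estimate of Step 2 persists. Wealth can otherwise leave $[f,\lambda]$ only through Lemma 4.3, so (4.4) holds without the restriction to $\mathcal G$.

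The least concave majorants of $w_\pm$ also satisfy (2.4), because $\exp(-\kappa\log^a(1/p))$ is concave near zero for $0<\kappa<\kappa_\pm$. By Jensen's inequality and (4.4), the levels $|x|\le CL^2$ contribute $O(L^4n^{-1-c})$ to $\mathcal T(Y)$.

For $x\ge L^2$, the event $|\xi|>x$ forces
$$|\zeta|\ge(\sigma\sqrt h)^{-1}\log(1+\sigma\sqrt h\,x)-1.$$
For large $n$, this exceeds any fixed multiple of $\log(nx)$, uniformly in $x$. Since $a\ge1/2$, we get $w_\pm(P(\max_i|\xi_i|>x))\le(nx)^{-5}$. Hence $\mathcal T(Y)=o(\delta)$.

Lemma 4.1 now gives
$$S-S_n\le\big(\theta\phi(b)J+C(|\mathcal N|-J)+o(1)\big)\,\mu'\Theta L/n.$$
Let $\eta\downarrow0$, so that $|\mathcal N|\to J$, and then let $\mu'\downarrow\mu$. $\square$

## 5. Examples

**Proposition 5.1.** *Consider a sequence of pairs $w_\pm$ that satisfy Assumption 2.1 and converge to the identity in $C^2_{\rm loc}(0,1)$. Suppose that $w_\pm(p)\ge cp$ uniformly, and that $w_+'(1-z)>w_-'(z)$ on a fixed neighborhood of $z^*=\Phi(-\theta/2)$. Then Assumption 2.2 holds for all late terms of the sequence.*

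**Proof.** Choose an optimal $G_k$ for the $k$th pair. The measures $\omega_\pm dz$ converge to $dz$ in total variation. As in Lemma 2.1, each subsequence of $G_k$ has a further subsequence with an a.e. limit. This limit has mean zero, and its undistorted value is at least the upper limit of the optimal values along that subsequence.

The unique undistorted optimizer is $1-q$. Testing $\mathcal R$ on its bounded truncations shows that the lower limit of the optimal values is at least the undistorted optimum. Thus $G_k\to1-q$, which changes sign at $z^*$.

Suppose $G_k$ is continuous, and put $M_\pm=q/\omega_\pm$. Letting $x\uparrow0$ and $x\downarrow0$ in Lemma 2.2(ii) gives $M_-(z_-)=\lambda=M_+(z_+)$, where $z_-=F(0-)\le z_+=F(0)$. Both points tend to $z^*$. Near $z^*$, for large $k$, the function $M_+$ is decreasing and $M_+<M_-$. This is a contradiction. $\square$

**Example 5.1.** Let $w_\pm(p)=w(p)=p^\kappa/(p^\kappa+(1-p)^\kappa)^{1/\kappa}$, as in Example 5.2 of Bi et al. (2018). The sum
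$$w(p)+w(1-p)=(p^\kappa+(1-p)^\kappa)^{1-1/\kappa}$$
has negative derivative on $(0,1/2)$. So Proposition 5.1 applies for each $\theta$ when $\kappa<1$ is close enough to 1. Then $V_n/V-1\sim\Gamma(\log n)^2/n$.

**Example 5.2.** Prelec's function $w_a(p)=\exp(-\log^a(1/p))$ is at least $p/e$ and is strictly convex on $(1/e,1)$. If $\theta\le2/3$, then $z^*\in(1/e,1/2)$. Proposition 5.1 then applies to two families:

- $w_\pm=w_a$, with $a<1$ close to 1;
- $w_\pm(p)=(1-\epsilon)p+\epsilon w_a(p)$, with any fixed $a\in[1/2,1)$ and small $\epsilon>0$.

Together with Example 5.1, these realize every exponent $1+1/a\in[2,3]$.

As either family approaches the identity, $\lambda\to1$, $f\to-\infty$ and $\alpha,\beta\to0$. So eventually $\Pi_s(y)=(\lambda-y)^{-2}$. The eigenvalue problem is then an Euler equation, with $1/H_s=\frac14+\pi^2/r^2$, where $r=\log\frac{\lambda-\alpha}{\lambda-\beta}$. Hence
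$$\Gamma(G)=\frac{8\theta\phi(b)(\beta-\alpha)}{S}\cdot\frac{r^2}{r^2+4\pi^2}.$$

## 6. Conclusion

When efficient wealth jumps, the tail of the distortion determines how fast equally spaced trading approaches the behavioral frontier. Under Assumptions 2.1 and 2.2, the relative loss runs from order $(\log n)^2/n$ to order $(\log n)^3/n$ as $a$ falls from 1 to $1/2$, and we have identified its constant. Below $a=1/2$ the frontier cannot be approached at all.

Two questions are not treated here. The first is the exact rate when some efficient wealth has no jump. The second is the best choice of unequally spaced dates, to which the lower bound of Section 3 does not apply.

## Appendix A. The proof of Lemma 4.2

Write $v=\Phi^{-1}(x)$ and $I(x)=\phi(v)$, so that $I'=-v$ and $I''=-1/I$. Put $R=\Theta L^{1/4}$ and $n'=un$. Index wealth by the number $j$ of periods remaining. Start from $x_{n'}=Q(Z_u>z)\le1-z$, and set
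$$x_{j-1}=x_j+\gamma_j(x_j)\bar\xi,\qquad\gamma_j(x)=\min\Big\{\frac{I(x)}{\sqrt j},\frac{x\wedge(1-x)}{\sqrt R}\Big\},\qquad N^z=x_0.$$
The function $\gamma_j$ is concave and $R^{-1/2}$-Lipschitz, and $|\bar\xi|=o(\sqrt R)$. So each step is an increasing map of $(0,1)$ into itself, which gives monotonicity in $z$. Along a step, $I$ changes by a factor $1+o(1)$ and $v$ changes by $o(1)$.

**One-step estimates.** Fix $p\in[1/2,1)$ and put $K=I^p$. Then $K''=-pK(1+(1-p)v^2)/I^2$. Let $x'$ be the wealth after one step from $x$, and put $g=\gamma_j(x)/I(x)$. Taylor's formula and (2.2) give
$$EK(x')\le K(x)\big[1+C|v|g\sqrt h-c(1+v^2)g^2\big]\le(1+Ch)K(x).\tag{A.1}$$

Call the step *uncapped* if $g=j^{-1/2}$. Then $g\sqrt h\le1/j$. Treating large and bounded $|v|$ separately in (A.1) gives
$$EK(x')\le(1-1/j)K(x)+CI(x)/j.\tag{A.2}$$
For an uncapped step, an expansion with remainder $I'''=-v/I^2$ also gives
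$$EI(x')\le\big(1-\tfrac1{2j}\big)I(x)+Cr_jK(x),\qquad r_j=\sqrt{h/j}+j^{-3/2}.\tag{A.3}$$

Let $U_j(x)=\Phi(v+\theta\sqrt{jh})$ be Browne's value function, so that $U_{n'}(x_{n'})=1-z$. With $U=U_{j-1}$ and $s=\theta\sqrt{(j-1)h}$,
$$U'=\frac{\phi(v+s)}I,\quad U''=-\frac{sU'}I,\quad U'''=\frac{s(s-v)U'}{I^2},\quad|U''''|\le\frac{Cs(1+v^2)U'}{I^3}.$$
By (2.2), for an uncapped step both $EU(x')-U(x)$ and $U_j(x)-U(x)$ equal
$$\tfrac12\theta\sqrt{h/j}\,\phi(v+s)+O(\sqrt h\,j^{-3/2}K(x)).$$
Hence
$$EU_{j-1}(x')\ge U_j(x)-C\sqrt h\,j^{-3/2}K(x).\tag{A.4}$$

**The wealth before the cap binds.** Put $j_0=\lceil\Theta\sqrt L\rceil$. Counting down, let $\tau$ be the first index at which the step is capped or $j=j_0$. Define
$$a_j=\sqrt{n'/j}\,E[I(x_j);\tau\le j],\qquad b_j=\sqrt{n'/j}\,E[K(x_j);\tau\le j].$$
By (A.2) and (A.3), for some constant $C_1$,
$$a_{j-1}\le a_j+Cr_j(a_j+b_j),\qquad b_{j-1}\le\big(1-\tfrac1{2j}\big)b_j+\tfrac1{2j}C_1a_j.$$
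So $\max\{C_1a_j,b_j\}$ grows by a factor of at most $1+Cr_j$ per step. Since $\sum_{j\le n}r_j\le C$,
$$E[K(x_j);\tau\le j]\le C\sqrt{jh}\,K(x_{n'}).\tag{A.5}$$

If $\tau=j>j_0$, the step is capped. The Mills ratio bound $I(x)\le(1+|v|)(x\wedge(1-x))$ then gives $1+|v|>\sqrt{j/R}$, and hence
$$I(x_j)\le e^{-j/(3R)}.\tag{A.6}$$

**The two bounds.** We have $U_j(x)-x\le C\sqrt{jh}\,I(x)^{(1+p)/2}$. Also $Ex_0\ge Ex_\tau$, since $E\bar\xi>0$. Summing (A.4) until $\tau$, and using (A.5) and (A.6), gives
$$1-z-EN^z\le ChK(x_{n'})\Big[\sum_{j\le n}\frac1j+j_0+\sum_{j>j_0}je^{-cj/R}\Big]\le C\delta'K(x_{n'}).$$
Now $K(x_{n'})\le C(1-z)^{p'}$ for each $p'<p$. Since $p$ may be taken arbitrarily close to 1, the first bound follows.

For the second, take $p=1/2$. By (A.1), (A.5) and (A.6),
$$E\sqrt{N^z(1-N^z)}\le CEK(x_0)\le CEK(x_\tau)\le C\sum_{j\le L^5}\sqrt{jh}+Ce^{-cL^5/R}\le n^{-1/2+o(1)}.\qquad\square$$

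## References

Bayraktar, E., Dolinsky, Y., & Guo, J. (2020). Continuity of utility maximization under weak convergence. *Mathematics and Financial Economics, 14*, 725–757.

Bi, J., Jin, H., & Meng, Q. (2018). Behavioral mean-variance portfolio selection. *European Journal of Operational Research, 271*, 644–663.

Browne, S. (1999). Reaching goals by a deadline: Digital options and continuous-time active portfolio management. *Advances in Applied Probability, 31*, 551–577.

Carassus, L., & Rásonyi, M. (2015). On optimal investment for a behavioral investor in multiperiod incomplete market models. *Mathematical Finance, 25*, 115–153.

Dai, M., Kou, S., Qian, S., & Wan, X. (2022). Nonconcave utility maximization with portfolio bounds. *Management Science, 68*, 8368–8385.

Dybvig, P. H. (1988). Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market. *Review of Financial Studies, 1*, 67–88.

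Geiss, S., & Gobet, E. (2010). Fractional smoothness and applications in finance. arXiv:1004.3577.

Gobet, E., & Temam, E. (2001). Discrete time hedging errors for options with irregular payoffs. *Finance and Stochastics, 5*, 357–367.

Hardy, G. H., Littlewood, J. E., & Pólya, G. (1952). *Inequalities* (2nd ed.). Cambridge University Press.

He, X. D., & Zhou, X. Y. (2011). Portfolio choice via quantiles. *Mathematical Finance, 21*, 203–231.

Jin, H., & Zhou, X. Y. (2008). Behavioral portfolio selection in continuous time. *Mathematical Finance, 18*, 385–426.

Li, D., & Ng, W.-L. (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Mathematical Finance, 10*, 387–406.

Markowitz, H. (1952). Portfolio selection. *Journal of Finance, 7*, 77–91.

Martinez-Taboada, D., & Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

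Prelec, D. (1998). The probability weighting function. *Econometrica, 66*, 497–527.

Reichlin, C. (2016). Behavioral portfolio selection: Asymptotics and stability along a sequence of models. *Mathematical Finance, 26*, 51–85.

Rieger, M. O., & Wang, M. (2006). Cumulative prospect theory and the St. Petersburg paradox. *Economic Theory, 28*, 665–679.

Tversky, A., & Kahneman, D. (1992). Advances in prospect theory: Cumulative representation of uncertainty. *Journal of Risk and Uncertainty, 5*, 297–323.

Xu, Z. Q. (2016). A note on the quantile formulation. *Mathematical Finance, 26*, 589–601.

Zhou, X. Y., & Li, D. (2000). Continuous-time mean-variance portfolio selection: A stochastic LQ framework. *Applied Mathematics and Optimization, 42*, 19–33.
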